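# Counting Pseudo-Solutions in Nonparametric Models Based on Timing and Information Set Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ackerberg, Frazer, Kim, Luo and Su (2023) show that the moment condition implied by timing and information set assumptions has a spurious solution in a linear model with AR(1) shocks. This paper finds every solution when the production function and the law of motion of productivity are both nonparametric. There are $d$ flexible inputs, whose demand is an invertible function of the gaps between productivity and $d$ unobserved market shocks. Each shock follows its own mean-reverting autoregression, flat on no interval, with additive innovations independent of the past. Under support, moment, smoothness and growth conditions, there are exactly $d+1$ solutions if and only if no two shocks are linear AR(1) processes with the same coefficient. Otherwise there is a continuum. The $d+1$ solutions are observationally equivalent in the full model, and a sign restriction on input demand selects the true one.

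## 1 Introduction

Production functions are commonly estimated from assumptions about when firms choose inputs and what they know at the time. Such assumptions underlie the proxy variable methods of Olley and Pakes (1996), Levinsohn and Petrin (2003) and Ackerberg, Caves and Frazer (ACF, 2015), and the dynamic panel method of Blundell and Bond (2000). The resulting moments can vanish at wrong parameter values. ACF (footnote 16) and Kim, Luo and Su (2019) noted this for proxy methods. Ackerberg, Frazer, Kim, Luo and Su (AFKLS, 2023) prove in their Theorem 1 that the linear dynamic panel moment has a pseudo-solution, at which an input market shock takes the place of productivity.

That theorem exhibits two points in a three-dimensional parameter space. AFKLS also construct pseudo-solutions in other linear models and invert the reduced form of their one-input model, but they treat nonlinear models by simulation. Applied work often lets both the technology and the law of motion be flexible, and a rule for choosing among solutions requires knowing all of them.

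This paper gives the complete list for a model with $d$ flexible inputs. Demand is an invertible function of the gaps between productivity and $d$ market shocks, as it is for a price-taking firm. The shocks have full support and follow mean-reverting, nowhere flat autoregressions with innovations independent of the past. Among all continuously differentiable candidates that meet a polynomial growth bound, each of the $d+1$ shocks yields one solution. There are no others unless two shocks are linear with the same slope. The result makes no exception for nongeneric cases and needs no completeness condition.

Two limits should be stated at the outset. First, the count uses stronger assumptions than existence does, and Section 3.4 shows that neither independence nor mean reversion can be dropped. Second, the count does not cover general adjustment costs, serially independent shocks or unit roots.

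Several other papers are related. Sentana (2015) studies finite under-identification in parametric models. Yang and Kimoto (2026) find four roots of ACF-type sample moments and propose an estimator based on the conditional moment, which they assume has a unique solution. Gandhi, Navarro and Rivers (2020) prove nonparametric non-identification when productivity is the only unobservable in flexible input demand. Ackerberg, Hahn and Pan (2022) obtain nonparametric identification from stronger timing assumptions. Hu, Huang and Sasaki (2020) and Utamaru (2026) use several noisy proxies, and Doraszelski and Li (2025) ask when the proxy moment remains valid at the truth without invertibility. To my knowledge, none of these determines the nonparametric solution set studied here.

The proof borrows three ideas from geometry. The symmetries of a planar 3-web form a finite-dimensional Lie algebra (Cartan, 1908). A finite-dimensional Lie algebra of analytic vector fields on the line has dimension at most three (Lie, 1880). A symmetry can force the solutions of a functional equation to be exponential polynomials (Marín, Pereira and Pirio, 2006). I prove the versions needed here.

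Section 2 states the theorem, Section 3 extends it, and Section 4 shows how to select the true solution. Proofs are in the Appendix.

## 2 The Set of Solutions

Suppress the firm index and consider

$$y_t=f_0(x_t)+\omega_t+\eta_t, \tag{1}$$

where $y_t$ is log output, $x_t\in\mathbb R^d$ contains log inputs, $\omega_t$ is productivity and $\eta_t$ is measurement error. Inputs respond to productivity and to unobserved market shocks $\kappa_{jt}$:

$$x_t=X(\omega_t-\kappa_{1t},\dots,\omega_t-\kappa_{dt}). \tag{2}$$

The unknown map $X:\mathbb R^d\to\mathbb R^d$ is continuous and one-to-one, with inverse $\chi=(\chi_1,\dots,\chi_d)$. Production functions are defined on its range. Write $z_{0t}=\omega_t$ and $z_{jt}=\kappa_{jt}$, and let

$$z_{jt}=g_j(z_{j,t-1})+\epsilon_{jt},\qquad j=0,\dots,d. \tag{3}$$

**Assumption 1.** *The information sets $I_t$ are increasing, and $I_t$ includes $z$ up to $t$ and $y$ up to $t-1$. All shocks are integrable, $E[\epsilon_t\mid I_{t-1}]=0$ and $E[\eta_t\mid I_t]=0$.*

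Let $\phi_t=y_t-\eta_t$. A production function $f$ and a law of motion $g$ form a *solution* if

$$E[\,y_t-f(x_t)\mid I_{t-1}]=g\big(\phi_{t-1}-f(x_{t-1})\big). \tag{4}$$

This is the second-stage moment of the proxy methods. It is feasible when $\eta_t=0$ or when a first stage recovers $\phi_t$. For affine $g$ it is equivalent to the dynamic panel moment, which needs no first stage (Section 3.1). The pairs $(f,g)$ and $(f+c,\,g(\cdot+c)-c)$ differ only in the origin of productivity and are counted as one.

Call a function *regular* if it is continuously differentiable and the norm of its gradient is bounded by a polynomial. Call $(f,g)$ *admissible* if $f\circ X$ is regular and $g$ is continuous. When $X$ is affine, this allows Cobb–Douglas, CES, translog and all polynomial specifications of $f$.

**Assumption 2.**

*(a) The vector $\epsilon_t$ is independent of $I_{t-1}$. Both $\epsilon_t$ and $z_{t-1}$ have moments of all orders, and $z_{t-1}$ has full support.*

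*(b) Each $g_j$ is continuously differentiable, is constant on no interval, and satisfies $\limsup_{|s|\to\infty}|g_j(s)/s|<1$.*

*(c) The function $f_0\circ X$ is regular.*

The components of $\epsilon_t$ may be arbitrarily dependent and need not have a density. The $g_j$ need not be monotone, and stationarity is not required. Define

$$f_j=f_0+\chi_j,\qquad j=1,\dots,d.$$

**Theorem 1.** *Consider the model (1)–(3).*

*(i) Under Assumption 1, each of $(f_0,g_0),\dots,(f_d,g_d)$ solves (4).*

*(ii) Under Assumptions 1 and 2, these $d+1$ pairs are the only admissible solutions if and only if no two of $g_0,\dots,g_d$ are affine with the same slope. Otherwise there is a continuum of admissible solutions.*

*(iii) Under Assumptions 1 and 2, group the shocks with affine laws of motion by slope. In any further admissible solution, $g$ is affine with the slope $\rho$ of some group $K$, and*

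$$\phi_t-f(x_t)=\sum_{j\in K}q_jz_{jt}+h(z_t),\qquad \sum_{j\in K}q_j=1. \tag{5}$$

*Here $h$ is a regular function of within-group differences of shocks in the other groups, and $E[h(z_t)\mid I_{t-1}]-\rho h(z_{t-1})$ is constant. Conversely, every such expression defines a solution.*

*The conclusions are unchanged if (4) conditions only on $(x_{t-1},\phi_{t-1})$.*

With one input, the solution set is therefore either two points or a line. Two shocks with the same *nonlinear* law of motion create no extra solutions.

To recover Theorem 1 of AFKLS, take $f_0(x)=\alpha^0+\beta^0x$ and $X(v)=\pi^0+\theta^0v$, and let $\kappa_{1t}$ be their market factor divided by $-\theta^0$. Part (i) gives

$$f_1(x)=\Big(\alpha^0-\frac{\pi^0}{\theta^0}\Big)+\Big(\beta^0+\frac1{\theta^0}\Big)x,\qquad g_1(s)=\rho_x^0s.$$

If $\rho_\omega^0\ne\rho_x^0$ and Assumption 2 holds, part (ii) adds that no third solution appears even when $f$ and $g$ are nonparametric.

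The pseudo-solutions have an economic form. Suppose a price taker has planned output $e^{\omega}F(e^x)$ and faces log real input prices $\kappa_j$. Let $F$ be positive, smooth and strictly concave, with an interior optimum at all prices. The first-order conditions $\omega-\kappa_j=-\log\partial_jF(e^x)$ give (2), and

$$f_j(x)=\log\frac{F(e^x)}{\partial_jF(e^x)}. \tag{6}$$

For Cobb–Douglas this is $x_j$ plus a constant, which is the kind of spurious solution that ACF noticed.

The idea behind part (ii) is as follows. Raising all shocks by $c$ leaves inputs unchanged, so it raises every candidate's productivity by $c$. Likewise, raising all the *forecasts* $g_j(z_j)$ by $c$ raises the forecast of that productivity by $c$. A solution must respect both symmetries and all the symmetries they generate. If it mixes several shocks, only a few laws of motion allow this, and Assumption 2 eliminates the nonlinear ones.

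## 3 Solutions in Other Models

All candidates in this section are admissible.

### 3.1 Dynamic Panel Moments and Fixed Effects

For $g(s)=\mu+\rho s$, define

$$e_t=y_t-f(x_t)-\rho\big(y_{t-1}-f(x_{t-1})\big)-\mu .$$

Because $E[\eta_{t-1}\mid I_{t-1}]=0$, condition (4) is equivalent to $E[e_t\mid I_{t-1}]=0$, the moment in AFKLS. Under Assumptions 1 and 2, and without equal slopes, its solutions are exactly the $f_j$ for which $g_j$ is affine.

Nonlinearity in a market shock thus removes its pseudo-solution from the dynamic panel moment, and a flexible $g$ brings it back. For example, AFKLS report several spurious zeros in a just-identified simulation with $g_1(s)=s/(1+e^{|s|})$. This law satisfies Assumption 2(b). Under Assumption 2(a), those zeros do not solve the conditional moment. They arise from the choice of instruments, as in Domínguez and Lobato (2004).

The next result covers observed instruments and fixed effects.

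**Proposition 1.** *Let Assumptions 1 and 2 hold in every period, with identically distributed $\epsilon_t$.*

*(a) Suppose each $g_j$ maps onto $\mathbb R$, $\eta_{t-2}$ is independent of $(z_{t-2},z_{t-1})$, and the characteristic functions of $\epsilon_t$ and $\eta_{t-2}$ have no zeros. Then $E[e_t\mid x_{t-2},y_{t-2}]=0$ and $E[e_t\mid I_{t-1}]=0$ have the same solutions.*

*(b) Suppose $\sup_s|g_j'(s)|<1$ for all $j$, and add to (1) a fixed effect known to the firm. Then $(f,\rho)$ solves $E[e_t-e_{t-1}\mid I_{t-2}]=0$ if and only if, for some $\mu$, it solves $E[e_t\mid I_{t-1}]=0$ in the model without the fixed effect.*

### 3.2 Beyond First-Order Dynamics

Replace (3) by $z_{jt}=g_j(z_{j,t-1},\dots,z_{j,t-L})+\epsilon_{jt}$, and let $g$ in (4) depend on $L$ lags of $\phi-f(x)$.

**Proposition 2.** *Let Assumptions 1, 2(a) and 2(c) hold, with $(z_{t-1},\dots,z_{t-L})$ in place of $z_{t-1}$. Suppose each $g_j$ is regular and, for some value of its other arguments, satisfies Assumption 2(b) in its first argument. Then the $d+1$ pairs $(f_j,g_j)$ are the only solutions if and only if no two $g_j$ are affine with the same vector of slopes.*

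### 3.3 Stronger Timing Assumptions

For $j$ in a set $N\subset\{1,\dots,d\}$, replace (3) by $z_{jt}=m_{j,t-1}+\epsilon_{jt}$, where $m_{j,t-1}$ belongs to $I_{t-1}$.

**Proposition 3.** *Let Assumptions 1 and 2 hold, with 2(b) imposed only for $j\notin N$. Suppose $(z_{t-1},(m_{j,t-1})_{j\in N})$ has full support and moments of all orders. If no two $g_j$ with $j\notin N$ are affine with the same slope, the solutions of (4) are exactly the $(f_j,g_j)$ with $j\notin N$.*

One application is an AR(2) market shock when the candidate $g$ has one lag. Another is a predetermined input. If the $j$th argument $v_{jt}$ of $X$ is chosen at $t-1$, set

$$z_{jt}=\omega_t-v_{jt},\qquad m_{j,t-1}=g_0(\omega_{t-1})-v_{jt},\qquad \epsilon_{jt}=\epsilon_{0t}.$$

With one input, the support condition says that $(\omega_{t-1},v_{1,t-1},v_{1t})$ has full support, and the solution is then unique. AFKLS show that predetermination eliminates their particular pseudo-solution, while noting that their argument does not exclude others. Under its conditions, Proposition 3 excludes all admissible ones.

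### 3.4 Two Conditions That Cannot Be Dropped

*Independence.* Let $d=1$ and $g_j(s)=\rho_js$, with distinct $\rho_j\in(0,1)$, and write $v_t=\omega_t-\kappa_{1t}$. Let $U_t$ equal $v_{t-1}$ with probability $\rho_0$, and otherwise be a fresh uniform draw on $[0,1]$. Generate $v_t$ by rounding $\rho_0\omega_{t-1}-\rho_1\kappa_{1,t-1}$, randomly and without bias, to an adjacent point of $U_t+\mathbb Z$.

The innovations are then mean independent of $I_{t-1}$. Yet every smooth $h$ with period one and mean zero satisfies $E[h(v_t)\mid I_{t-1}]=\rho_0h(v_{t-1})$. Hence every $(f_0-h\circ\chi,\,g_0)$ solves (4), and the solution set is infinite-dimensional.

*Mean reversion.* Let $d=1$, $g_0(s)=g_1(s)=\log(1+e^s)$ and $\epsilon_{0t}=\epsilon_{1t}$. The upper limit in Assumption 2(b) is exactly one. The admissible candidate $f=f_0-\log(1+e^{-\chi})$ has productivity $\tilde\omega_t=\log(e^{z_{0t}}+e^{z_{1t}})$, and

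$$\tilde\omega_t=\log(2+e^{\tilde\omega_{t-1}})+\epsilon_{0t}.$$

This is a third solution, although neither law of motion is affine.

## 4 Identification

### 4.1 The Full Model

AFKLS remark that restrictions of the full model, such as higher moments, might remove their pseudo-solution. In the model (1)–(3), which treats the shocks symmetrically, they cannot.

**Proposition 4.** *Let Assumptions 1 and 2 hold. For each $j$ there is a model of the form (1)–(3), satisfying both assumptions, that has production function $f_j$ and generates the same paths of $(y_t,x_t,\phi_t)$. If no two laws of motion are affine with the same slope, the distribution of these paths identifies exactly the set $\{f_0,\dots,f_d\}$ among admissible candidates, up to constants.*

### 4.2 A Sign Restriction

AFKLS choose between their two solutions by signing $\theta^0$. Their idea extends to several inputs.

**Assumption 3.** *Holding the other shocks fixed, every input is nondecreasing in $\omega_t$, and input $j$ is strictly decreasing in $\kappa_{jt}$.*

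**Proposition 5.** *Let Assumptions 1–3 hold, with no two laws of motion affine with the same slope. Then two consecutive periods of $(y_t,x_t,\phi_t)$ identify $(f_0,g_0)$ among admissible candidates, up to the origin of productivity.*

The rule is to compute the residual $\phi-f(x)$ of each solution and express the inputs as a function of the $d+1$ residuals. Productivity is the only residual in which all inputs are nondecreasing.

### 4.3 Lessons for Practice

Under the conditions of Proposition 5, a search over the population conditional moment is complete once it has found $d+1$ solutions. Further instruments from $I_{t-1}$ cannot remove any of them.

For a homogeneous technology there is also a quick check. By (6), every $f_j$ with $j\ge1$ has constant returns to scale, whereas a strictly concave homogeneous $F$ has decreasing returns. In that setting, an estimate of constant returns in the flexible inputs points to a pseudo-solution.

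## 5 Conclusion

Under Assumptions 1 and 2, and unless two shocks are linear with equal slopes, the moment condition leaves only one question open: which of the $d+1$ shocks is productivity. This remains true when the technology and the law of motion are nonparametric. More data on the same variables cannot answer that question, but a sign restriction on input demand can.

## Appendix

Let $\mathbf 1$ be a vector of ones and $G(z)=(g_j(z_j))_j$. For a function $H$, write $\bar H(z)=E\,H(z+\epsilon_t)$. Given an admissible candidate, define

$$\Omega(z)=z_0+(f_0-f)\big(X(z_0-z_1,\dots,z_0-z_d)\big),$$

so that $\phi_t-f(x_t)=\Omega(z_t)$. Under Assumption 2, this is a one-to-one correspondence between admissible $f$ and regular $\Omega$ satisfying $\Omega(z+c\mathbf 1)=\Omega(z)+c$. The function $f_j$ corresponds to $\Omega(z)=z_j$.

Put $p_j=\partial_j\Omega$. By dominated convergence, $\bar\Omega$ is regular with partial derivatives $\bar p_j$. The left side of (4) equals $\bar\Omega(G(z_{t-1}))$. By continuity and full support, (4) is therefore equivalent to

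$$\bar\Omega(G(z))=g(\Omega(z))\quad\text{for all }z. \tag{A.1}$$

**Lemma.** *Let $\Omega$ be regular with $\Omega(z+c\mathbf 1)=\Omega(z)+c$. Let $\epsilon_t$ have moments of all orders, let the $g_j$ satisfy Assumption 2(b), and suppose (A.1) holds. Suppose $J=\{j:p_j\not\equiv0\}$ has at least two elements.*

*Then $g$ and all $g_j$ with $j\in J$ are affine. Partition $J$ by slope, and let $K$ be the class with the slope of $g$. The $p_j$ with $j\in K$ are constants that sum to one, and the $p_j$ sum to zero over every other class. In particular, two of the $g_j$ with $j\in J$ have the same slope.*

### Proof of the Lemma

Neither $\Omega$ nor $\bar\Omega$ depends on the coordinates outside $J$, so delete them. Setting $z=c\mathbf 1$ in (A.1) shows that $g$ is continuously differentiable. Differentiating (A.1) gives

$$g_j'(z_j)\,\bar p_j(G(z))=g'(\Omega(z))\,p_j(z). \tag{A.2}$$

Also $\sum_jp_j=\sum_j\bar p_j=1$ and $p_j(z+c\mathbf 1)=p_j(z)$. The following fact is used twice.

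(F) For each $j\in J$ there are $k\ne j$ and a point $\zeta$ with $p_j(\zeta)p_k(\zeta)\ne0$.

If this failed, $p_j$ would take only the values 0 and 1. Continuity would give $p_j\equiv1$, and all the other $p_k$ would vanish identically, contrary to $|J|\ge2$.

**Step 1: the derivatives $g_j'$ and $g'$ never vanish.**

Each $g_j'$ is nonzero on a dense open set. So for a dense set of $c$, all the $g_j'(c)$ are nonzero. For such $c$, apply (A.2) at $z=c\mathbf 1$ with an index for which $\bar p_j(G(z))\ne0$. This gives $g'(\Omega(0)+c)\ne0$. Hence $g'$ vanishes on no interval.

Suppose $g_j'(s)=0$. Take $k$ and $\zeta$ from (F), and translate $\zeta$ along $\mathbf 1$ so that $\zeta_j=s$. As $z_k$ varies near $\zeta_k$, $\Omega$ sweeps out an interval on which (A.2) forces $g'=0$. This is a contradiction. So no $g_j'$ vanishes, and by the previous paragraph neither does $g'$.

Introduce an extra index $*$, and set $J^*=J\cup\{*\}$, $a_j=1/g_j'$ and $a_*=1/g'$. Then

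$$\bar p_j(G(z))=p_j(z)\,\frac{a_j(z_j)}{a_*(\Omega(z))}. \tag{A.3}$$

**Step 2: the symmetries form a finite-dimensional Lie algebra.**

Let $\mathcal L$ be the vector space of tuples $b=(b_j)_{j\in J^*}$ of $C^\infty$ functions on $\mathbb R$ such that

$$\sum_{j\in J}p_j(z)\,b_j(z_j)=b_*(\Omega(z))\quad\text{for all }z. \tag{A.4}$$

Let $\mathcal L_j$ be the space of their $j$th components. The constant tuple $\mathbf 1$ lies in $\mathcal L$. Summing (A.3) over $j$ shows that the continuous tuple $a$ satisfies (A.4).

Replacing $z$ by $z+c\mathbf 1$ shows that (A.4) is preserved by the shift $b\mapsto b(\cdot+c)$. Hence $\mathcal L$ is closed under shifts and differentiation, and it contains all mollifications of $a$.

The space $\mathcal L$ is also closed under the bracket $[b,\tilde b]_j=b_j\tilde b_j'-\tilde b_jb_j'$. To see this, put $V_b=\sum_{j\in J}b_j(z_j)\partial_j$. Then $V_{\tilde b}\Omega=\tilde b_*(\Omega)$ is continuously differentiable, and $V_bV_{\tilde b}\Omega=(b_*\tilde b_*')(\Omega)$. The identity $V_bV_{\tilde b}-V_{\tilde b}V_b=V_{[b,\tilde b]}$ holds on distributions. It gives (A.4) for the bracket, pointwise because both sides are continuous.

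Now fix $j\in J$ and take $k,\zeta$ from (F). Let $W(r,s)$ be the value of $\Omega$ when $r$ is added to $\zeta_k$ and $s$ to $\zeta_j$. Choose $\ell>0$ and $M\ge1$ such that $|W_r|$ and $|W_s|$ lie in $[1/M,M]$ on $[-2\ell,2\ell]^2$. Take $r$ with the sign of $W_rW_s$ and $0<M^2|r|\le\ell$. By the intermediate value theorem, for each $s\in[0,\ell]$ there is $s'$ with

$$W(0,s')=W(r,s),\qquad |r|/M^2\le s'-s\le M^2|r|.$$

Let $\mathcal L^0$ be the subspace on which $b_l(\zeta_l)=0$ for all $l\in J$. Its codimension is at most $|J|$. Suppose $b\in\mathcal L^0$ also has $b_k(\zeta_k+r)=0$. If $b_j(\zeta_j+s)=0$, then (A.4) at $(r,s)$ gives $b_*(W(r,s))=0$, and (A.4) at $(0,s')$ gives $b_j(\zeta_j+s')=0$. Iterating from $s=0$ shows that every point of $[\zeta_j,\zeta_j+\ell]$ is within $M^2|r|$ of a zero of $b_j$ in that interval.

Take any $b,\tilde b\in\mathcal L^0$. For each $r$, some combination $b\cos\psi_r+\tilde b\sin\psi_r$, with $\psi_r\in[0,2\pi]$, has a $k$th component that vanishes at $\zeta_k+r$. Let $r\to0$ along a sequence on which $\psi_r$ converges. In the limit, a nontrivial combination of $b_j$ and $\tilde b_j$ vanishes on $[\zeta_j,\zeta_j+\ell]$. So the restriction of $\mathcal L_j$ to this interval has dimension at most $|J|+1$.

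This restricted space is closed under differentiation. By the Cayley–Hamilton theorem, its elements solve a common nontrivial linear differential equation with constant coefficients. By shift invariance, all elements of $\mathcal L_j$ solve that equation on $\mathbb R$. Thus $\mathcal L_j$ is a finite-dimensional space of analytic functions. It is closed under locally uniform limits, so it contains $a_j$.

Finally, $b_*(\Omega(0)+c)=\sum_jp_j(0)b_j(c)$ for every tuple satisfying (A.4). This gives the same conclusions for the index $*$. In particular, $a\in\mathcal L$.

**Step 3: for each $j\in J^*$, $a_j'''=\nu_ja_j'$ for some real $\nu_j$.**

Since $\mathcal L_j$ is closed under differentiation, the orders of vanishing at zero of its nonzero elements are $0,\dots,n$, where $n+1=\dim\mathcal L_j$. If $n\ge1$, the bracket of elements of orders $n-1$ and $n$ has order $2n-2$. Hence $n\le2$. Because $1\in\mathcal L_j$, the space $\mathcal L_j'$ of derivatives has dimension at most two.

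If $a_j$ is constant, take $\nu_j=0$. If $a_j$ is nonconstant and $a_j''=\lambda a_j'$ for some $\lambda$, take $\nu_j=\lambda^2$. Otherwise $a_j'$ and $a_j''$ are a basis of $\mathcal L_j'$, which is then the solution space of an equation $u''=\alpha u'+\nu_ju$. Their Wronskian is a nonzero multiple of $e^{\alpha s}$ and, being a bracket, lies in $\mathcal L_j$.

If $\alpha\ne0$, then $e^{\alpha s}\in\mathcal L_j'$, which forces $\nu_j=0$ and $\mathcal L_j=\operatorname{span}\{1,s,e^{\alpha s}\}$. This space does not contain $[s,e^{\alpha s}]=(\alpha s-1)e^{\alpha s}$. So $\alpha=0$, as claimed.

It follows that $\Delta_j=(a_j'')^2-a_j'a_j'''$ is constant, and that $\Delta=[a'',a']\in\mathcal L$. Since $a_j$ has no zeros, it is not a nonconstant affine function, and it cannot contain $e^{\lambda s}$ and $e^{-\lambda s}$ with coefficients of opposite sign. Solving $a_j'''=\nu_ja_j'$ therefore leaves two possibilities. Either $\Delta_j=0$ and

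$$a_j(s)=A_j+B_je^{\lambda_js}, \tag{A.5}$$

or $\Delta_j>0$ and, with $\lambda=\sqrt{|\nu_j|}$,

$$a_j(s)=\begin{cases}A_j\pm\tfrac12\sqrt{\Delta_j}\,(s-s_j)^2,&\nu_j=0,\\ A_j\pm\lambda^{-2}\sqrt{\Delta_j}\,\cosh\lambda(s-s_j),&\nu_j>0,\\ A_j-\lambda^{-2}\sqrt{\Delta_j}\,\cos\lambda(s-s_j),&\nu_j<0.\end{cases} \tag{A.6}$$

**Step 4: the forms (A.6) do not occur.**

Suppose $\Delta_i>0$ for some $i\in J$. Define

$$C=\{j\in J^*:(\nu_j,\Delta_j)=(\nu_i,\Delta_i)\},\qquad S=C\cap J,\qquad \lambda=\sqrt{|\nu_i|}.$$

Let $\delta=1$ if $*\in C$, and $\delta=0$ otherwise.

Multiply tuples componentwise. If $w$ is a constant tuple with $wa'\in\mathcal L$, then $\mathcal L$ also contains

$$(wa')''=\nu wa',\qquad [a'',wa']=\Delta w,\qquad [\Delta w,a]=\Delta wa'.$$

Starting from $w=\mathbf 1$, it follows that $wa'\in\mathcal L$ whenever $w$ is a polynomial in $\nu$ and $\Delta$. By interpolation, the indicator $\mathbf 1_C$ is such a polynomial. So $\mathbf 1_Ca'$, $\mathbf 1_Ca''$ and $\mathbf 1_C$ lie in $\mathcal L$. The last of these gives

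$$\sum_{j\in S}p_j=\delta,\qquad \Omega(z+c\mathbf 1_S)=\Omega(z)+\delta c,\qquad p(z+c\mathbf 1_S)=p(z).$$

I claim that $\delta=1$ and that each $p_j$ with $j\in S$ takes only the values 0 and 1. In proving this, hold the coordinates outside $S$ fixed at arbitrary values.

*Case $\nu_i\ge0$.* For $j\in S$, $|a_j|$ grows at least quadratically, so $g_j$ has finite limits at $\pm\infty$. Evaluate (A.3) at $z+c\mathbf 1_S$ and let $c\to\pm\infty$. The left side has finite limits that do not depend on $z_S$. If $\delta=0$, the right side diverges wherever $p_j\ne0$. This would force $p_j\equiv0$, so $\delta=1$.

The two limits of the right side are then, up to a common sign,

$$p_j(z)\exp\{\pm\lambda(z_j-s_j-\Omega(z)+s_*)\}.$$

Their product $p_j(z)^2$ does not depend on $z_S$. By continuity neither does $p_j$, so $\Omega$ is affine in $z_S$.

Take $b=\mathbf 1_Ca''$ if $\nu_i>0$, and $b=[\mathbf 1_Ca',a]$ if $\nu_i=0$. Then $b_*''$ equals $\nu_ia_*''$ or $\Delta_i$, respectively, and never vanishes. Differentiating (A.4) in two distinct coordinates $j,k\in S$ gives $p_jp_k\,b_*''(\Omega)=0$. Together with $\sum_{j\in S}p_j=1$, this proves the claim.

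*Case $\nu_i<0$.* Put $\vartheta_j=\lambda(z_j-s_j)$ for $j\in S$ and $\vartheta_*=\lambda(\Omega-s_*)$, taking $s_*=0$ if $\delta=0$. The three tuples found above give

$$\sum_{j\in S}p_j\sin\vartheta_j=\delta\sin\vartheta_*,\qquad \sum_{j\in S}p_j(1-\cos\vartheta_j)=\delta(1-\cos\vartheta_*).$$

Consider an open cube on which each $\vartheta_j$ is within $\pi$ of a given multiple of $2\pi$. The union of these cubes is dense. In the coordinates $\tau_j=\tan(\vartheta_j/2)\in\mathbb R$ on the cube, the equations become

$$\sum_{j\in S}\tau_j\frac{\partial\vartheta_*}{\partial\tau_j}=\delta\sin\vartheta_*,\qquad \sum_{j\in S}\tau_j^2\frac{\partial\vartheta_*}{\partial\tau_j}=\delta(1-\cos\vartheta_*).$$

If $\delta=0$, then $\vartheta_*$ is constant on rays from $\tau=0$, and hence on each cube. This gives $p_j\equiv0$ for $j\in S$, a contradiction. So $\delta=1$, and the second equation shows that $\vartheta_*$ is a multiple of $2\pi$ at $\tau=0$.

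Along a ray $\tau=e^u\tau^0$, the first equation reads $d\vartheta_*/du=\sin\vartheta_*$. Odd multiples of $\pi$ are rest points, and $\vartheta_*$ tends to an even multiple as $u\to-\infty$. So $\vartheta_*$ never equals an odd multiple. Thus $T=\tan(\vartheta_*/2)$ is continuously differentiable in $\tau$, with

$$\sum_j\tau_j\,\partial_jT=T,\qquad \sum_j\tau_j^2\,\partial_jT=T^2.$$

The first identity makes $T$ positively homogeneous of degree one. Being differentiable at zero, it is linear: $T=\sum_jq_j\tau_j$. Here $q_j$ is the value of $p_j$ at $\tau=0$, so $\sum_jq_j=1$. The second identity gives $q_j^2=q_j$.

Hence $T=\tau_k$ for some $k$, and $\vartheta_*-\vartheta_k$ is constant on the cube. So each $p_j$ with $j\in S$ takes values in $\{0,1\}$ on a dense set, and therefore everywhere. This proves the claim.

By the claim and continuity, $p_j\equiv1$ for all $j\in S$. These sum to one, so $S=\{i\}$. Equation (A.4) for $\mathbf 1_Ca'$ now reads $a_i'(z_i)=a_*'(\Omega(z))$. Varying another coordinate in $J$ shows that $a_*'$ is constant on an interval. Then $\Delta_*=0$, which contradicts $*\in C$.

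Therefore $\Delta_j=0$ for all $j\in J$. Since $\Delta\in\mathcal L$, also $\Delta_*=0$.

**Step 5: the exponential terms in (A.5) vanish.**

Now (A.5) holds on $J^*$. Set $B_j=\lambda_j=0$ when $a_j$ is constant. For $j\in J$, $A_j\neq0$, since otherwise $g_j$ would grow exponentially. Put $\rho_j=1/A_j$.

At $z+c\mathbf 1$, the left side of (A.3) grows at most polynomially in $c$. Choosing $z$ with $p_j(z)\neq0$ shows that if $\lambda_j\ne0$, then $\lambda_*$ is nonzero and has the same sign. So there is one direction, $c\to+\infty$ or $c\to-\infty$, in which all the exponential terms decay. All limits in $c$ below are taken in that direction. The decay is exponential, so

$$g_j(s+c)-\rho_jc\to\rho_js+\gamma_j$$

for some constants $\gamma_j$. Assumption 2(b) then gives $|\rho_j|<1$.

Let $w\in\mathcal L$ be a constant tuple. Then $\sum_jw_jp_j\equiv w_*$, and taking expectations gives $\sum_jw_j\bar p_j\equiv w_*$. By (A.3),

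$$wa\in\mathcal L. \tag{A.7}$$

Shifting by $c$ and passing to the limit gives $wA\in\mathcal L$. Starting from $w=\mathbf 1$, all polynomials in $A$ lie in $\mathcal L$. Hence so does the indicator of each level set of $j\mapsto A_j$ on $J^*$.

Let $K=\{j\in J:A_j=A_*\}$. It follows that the $p_j$ sum to one over $K$ and to zero over every other level set. In particular, $K\ne\emptyset$ and $A_*\neq0$. It also follows that $p$ and $\bar p$ are invariant under translation along the indicator of each level set in $J$, and hence along the vector $(\rho_j)_{j\in J}$.

Let $P=\operatorname{diag}(\rho_j)$ and $j\in K$. At $z+c\mathbf 1$, the left side of (A.3) equals $\bar p_j(G(z+c\mathbf 1)-cP\mathbf 1)$. Passing to the limit on both sides gives

$$p_j(z)=E\,p_j(Pz+\gamma+\epsilon_t).$$

Iterating with independent copies $\epsilon^{(l)}$ of $\epsilon_t$ gives

$$p_j(z)=E\,p_j\Big(P^nz+\sum_{l=0}^{n-1}P^l(\gamma+\epsilon^{(l)})\Big).$$

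Since $\|P\|<1$, the series $\sum_l\|P\|^l\,|\gamma+\epsilon^{(l)}|$ has moments of all orders. The function $p_j$ is continuous and polynomially bounded. By dominated convergence, the right side tends to a limit that does not depend on $z$. So $p_j$ is a constant $q_j\ne0$ for each $j\in K$.

Apply (A.7) to the indicator of $K\cup\{*\}$:

$$\sum_{j\in K}q_j\,a_j(z_j)=a_*(\Omega(z)).$$

Suppose $a_*$ is not constant. Then $a_*'$ and $a_*''$ never vanish. Differentiating in a coordinate $k\in J\setminus K$ would give $p_k\equiv0$, so $K=J$. Differentiating in two distinct coordinates then gives $q_jq_k\,a_*''(\Omega)=0$, a contradiction.

Hence $\lambda_*=0$, and so all $\lambda_j=0$. Thus $g$ and the $g_j$ are affine, and the level sets of $A$ are the slope classes. If all classes were singletons, those other than $K$ would have $p_j\equiv0$, and $J$ would have one element. So two slopes coincide. ∎

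### Proof of Theorem 1

By (2), $\chi_j(x_t)=\omega_t-\kappa_{jt}$. Hence $\phi_t-f_j(x_t)=z_{jt}$ for $j=0,\dots,d$, and Assumption 1 gives (i).

Under Assumption 2 these pairs are admissible and distinct. Take any admissible solution. If $J=\{j\}$, then $p_j\equiv1$, so $\Omega$ is $z_j$ plus a constant and the solution is $(f_j,g_j)$. Otherwise the Lemma applies, and two laws of motion are affine with the same slope. Conversely, if $g_j$ and $g_k$ are affine with the same slope, then $qf_j+(1-q)f_k$ solves (4) with an affine $g$ for every real $q$. This proves (ii).

For (iii), take $q_j=p_j$ for the members of $J$ with the slope of $g$, and $q_j=0$ for the rest of that group. By the Lemma, $h=\Omega-\sum_jq_jz_j$ depends only on the other groups, and it is invariant under a common shift within each of them. This is (5). For $\Omega$ of that form and $g$ affine with slope $\rho$, condition (4) holds for some intercept exactly when $E[h(z_t)\mid I_{t-1}]-\rho h(z_{t-1})$ is constant.

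Finally, both sides of (4) are functions of $z_{t-1}$, which is in one-to-one correspondence with $(x_{t-1},\phi_{t-1})$. Conditioning on that pair therefore gives the same equation. ∎

### Proof of Proposition 1

The function $R=\bar\Omega\circ G-\rho\Omega-\mu$ is continuous and polynomially bounded. Without a fixed effect, $E[e_t\mid I_{t-1}]=R(z_{t-1})$.

(a) Suppose $E[e_t\mid x_{t-2},y_{t-2}]=0$. The conditioning variables belong to $I_{t-1}$, and they determine the vector $(y_{t-2}-f_j(x_{t-2}))_j=z_{t-2}+\eta_{t-2}\mathbf 1$. So for all $u\in\mathbb R^{d+1}$,

$$0=E\big[R(z_{t-1})e^{iu'(z_{t-2}+\eta_{t-2}\mathbf 1)}\big]=E\big[e^{i\eta_{t-2}u'\mathbf 1}\big]\;E\big[\bar R(G(z_{t-2}))e^{iu'z_{t-2}}\big].$$

The first factor is nonzero. Uniqueness of Fourier transforms, continuity and full support give $\bar R\circ G\equiv0$. Since $G$ is onto, $\bar R\equiv0$.

Thus the Fourier transform of the tempered distribution $R$, multiplied by the characteristic function of $\epsilon_t$, is zero. That function is smooth, has bounded derivatives and has no zeros, so $R\equiv0$. The converse follows from iterated expectations.

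(b) Differencing removes the fixed effect, and the moment condition becomes $\bar R\circ G=R$. Let $Z_n$ and $\tilde Z_n$ follow (3) from $z$ and $\tilde z$ with the same innovations. Then $R(z)-R(\tilde z)=E[R(Z_n)-R(\tilde Z_n)]$.

Because $G$ is a contraction, $|Z_n-\tilde Z_n|$ has a deterministic bound that tends to zero, and the moments of both paths are bounded in $n$. Since $R$ is regular here, $R(z)=R(\tilde z)$. So $R$ is a constant, which can be absorbed into $\mu$. Conversely, any constant $R$ satisfies $\bar R\circ G=R$. ∎

### Proof of Proposition 2

The pairs $(f_j,g_j)$ are solutions, and equal slope vectors give a continuum, as in Theorem 1. Take any other solution, so that $|J|\ge2$. It satisfies

$$\bar\Omega\big(G(z^1,\dots,z^L)\big)=g\big(\Omega(z^1),\dots,\Omega(z^L)\big).$$

Setting $z^l=c_l\mathbf 1$ shows that $g$ is continuously differentiable. Freeze $z^2,\dots,z^L$ at the values in the hypothesis. The Lemma then shows that some $p_k$ is a nonzero constant.

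Now let all the arguments vary, and write $\mathbf z_j=(z_j^1,\dots,z_j^L)$. For any $k$ such that $p_k$ is a nonzero constant, differentiation in $\mathbf z_k$ gives

$$\nabla g_k(\mathbf z_k)=\nabla g\big(\Omega(z^1),\dots,\Omega(z^L)\big).$$

With $\mathbf z_k$ fixed, the other coordinates move the argument of $\nabla g$ over a box with nonempty interior. Changing $\mathbf z_k$ translates this box arbitrarily. So $\nabla g$ and $\nabla g_k$ equal the same constant vector $r$, and $r_1\ne0$ by Assumption 2(b).

For every $j\in J$, differentiation now gives $\partial_lg_j(\mathbf z_j)\,\bar p_j(G)=r_l\,p_j(z^l)$. Hence

$$r_l\,p_j(z^l)\,\partial_1g_j(\mathbf z_j)=r_1\,p_j(z^1)\,\partial_lg_j(\mathbf z_j).$$

Since $p_j$ is invariant along $\mathbf 1$, for given $\mathbf z_j$ and $l\ge2$ the numbers $p_j(z^1)$ and $p_j(z^l)$ can be any two values of $p_j$.

If $r_l=0$ for all $l\ge2$, then every $g_j$ with $j\in J$ depends only on its first argument. By the Lemma, two of them are affine with the same slope.

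If $r_l\ne0$ for some $l\ge2$, choose $\mathbf z_j$ with $\partial_1g_j(\mathbf z_j)\ne0$ and fix $z^1$. The last display shows that $p_j$ is constant. This holds for every $j\in J$, so $\nabla g_j\equiv r$ for every $j\in J$. In both cases two slope vectors coincide. ∎

### Proof of Proposition 3

By the support condition, (4) is equivalent to $\bar\Omega(u)=g(\Omega(z))$ for all $u,z$ such that $u_j=g_j(z_j)$ for $j\notin N$. The left side does not involve $z_N$.

Suppose $\Omega$ depends on $z_N$. Then $g$ is constant on an interval. Translating $z$ along $\mathbf 1$ shows that $g$ is constant on every translate of that interval, and hence on $\mathbb R$. So $\bar\Omega$ is constant on a set with nonempty interior, which contradicts $\sum_j\bar p_j=1$.

Thus $\Omega$ depends only on the coordinates outside $N$, and it satisfies (A.1) in them. By the Lemma, it is $z_j$ plus a constant for some $j\notin N$. Each of these is a solution. ∎

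### Proof of Proposition 4

Exchange the labels of $z_0$ and $z_j$. The gaps $v_k=z_0-z_k$ become $\tilde v_j=-v_j$ and $\tilde v_k=v_k-v_j$ for $k\ne j$. This is an invertible linear change of variables, so (2) holds with a new continuous one-to-one map. Also $y_t=f_j(x_t)+z_{jt}+\eta_t$. Assumptions 1 and 2 are preserved, and no observable changes.

Conversely, any admissible pair that belongs to an observationally equivalent model solves (4) conditional on $(x_{t-1},\phi_{t-1})$. Theorem 1(ii) then applies. ∎

### Proof of Proposition 5

By Theorem 1, the data determine the $d+1$ solutions up to order and constants. Their residuals are the coordinates of $z_{t-1}$, up to the same order and constants. By (2) and full support, the data also determine the continuous function that maps these residuals to $x_{t-1}$. Under Assumption 3, all its components are nondecreasing in $z_0$, while for each $j\ge1$ component $j$ is strictly decreasing in $z_j$. This singles out $z_0$, and with it $(f_0,g_0)$. ∎
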